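# THE PRICE OF FREEZING: WHAT ONE CERTIFIER ORDER CAN LOSE WHEN THE PER-REQUEST BUDGET CHANGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certificate stopping tries small models, the certifiers, in a fixed order within a budget set by a large model. Replacing the large model changes the budget. We ask how much of the probability of obtaining a certificate is lost, in the worst case, if the order is not refitted. For independent certifiers that always spend their full cost cap, a known knapsack theorem gives a factor of 2. Certificate stopping, however, admits a call on its cap and charges only its realized cost. We show that under this rule no constant factor is possible.

Suppose first that each certifier's cost is the same on every request. For $m$ independent certifiers, the worst-case factor is within 2 of the root of $R\ln R=m$, so it grows as $m/\ln m$. For certifiers with a common cap, any dependence, and costs of at least $1/\rho$ of the cap, it lies between $\sqrt\rho$ and $\sqrt\rho+2$. Keeping two orders reduces the factor to at most 48, for any caps and any dependence.

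When costs vary with the request under a common cap, one order loses $\Theta(\rho)$, a random order loses $\Theta(\log\rho)$, and a constant factor takes $\Theta(\log\rho)$ orders. No lower bound uses a complexity assumption.

## 1 INTRODUCTION

A cascade is fitted once, but the large model behind it may be replaced many times. If each request is capped at the cost of one full call to that model, every replacement changes the budget. An operator would like to keep the fitted order.

**Certificate stopping.** Anonymous (2027), the source paper below, runs a registered list of certifiers. A certifier is called if its cost cap fits the remaining budget, and it is then charged what it actually spends. The first answer accepted by an exact verifier is delivered. That paper carries a frozen one-certifier policy to several large models and predicts its cost there. For several certifiers, its Theorems 9 and 16 study the choice at one known budget.

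**Packing without the capacity.** Suppose that certifiers are independent and that each costs exactly its cap. The policy then packs a knapsack in a fixed order and skips what does not fit. Disser et al. (2017) prove that some order achieves half of the optimum at every capacity, and that one half is best possible. This suggests that a well-chosen cascade should serve every large model.

**The open question.** A generation usually ends before its cap, so a call needs more budget to start than it consumes. The knapsack theorem does not cover this case. We determine how much of its guarantee survives.

**Our approach.** We compare a frozen order with the best order for each budget, and call the worst ratio the *price of freezing*. The designer knows the request distribution and has unlimited computation. A lower bound therefore applies to every fitting procedure.

**Contributions.** Let $\rho$ bound the ratio of a call's cap to its realized cost.

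1) *One order can lose an unbounded factor, which we determine up to an additive constant.* With constant costs and $m$ independent certifiers, the price is $R_m+O(1)$, where $R_m\ln R_m=m$ (Theorem 1). With constant costs and a common cap it is $\sqrt\rho+O(1)$, attained by ranking on marginal acceptance divided by the square root of cost (Theorem 2).

2) *With constant costs, a second order restores a constant.* For any caps and dependence, there are two orders such that at every budget one of them is within a factor of 48 (Theorem 3).

3) *With request-dependent costs, no fixed number of orders does.* Under a common cap, the price is $\Theta(\rho)$ for one order and $\Theta(\log\rho)$ for a random order (Theorems 4 and 5). With unequal caps it can be linear in $m$ for every $\rho>1$ (Proposition 6).

**Scope.** As in Theorem 16 of the source paper, the objective is the probability of a certificate. The results limit extensions of that paper to arbitrary pools of certifiers. They do not contradict its measurements or its theorems.

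## 2 FROZEN ORDERS UNDER A CHANGING BUDGET

**Definition 1 (Setting).**

1) *Pool.* A pool consists of a request distribution and $m$ certifiers. For a set $S$ of certifiers, $f(S)$ is the probability that the verifier accepts the answer of some member of $S$. The function $f$ is monotone and submodular. We write $f(T\mid S)=f(S\cup T)-f(S)$.

2) *Costs.* Certifier $a$ has a cap $C_a$ and a realized cost $c_a(x)\in(0,C_a]$ on request $x$. The pool has *reservation ratio* at most $\rho$ if $c_a(x)\ge C_a/\rho$ always. Costs are *constant* if $c_a(x)=c_a$ for all $x$, and then $c(S)=\sum_{a\in S}c_a$. The pool has a *common cap* if all $C_a$ are equal.

3) *Policy.* An *order* $\pi$ is a list of distinct certifiers. The remaining budget starts at $B$. Each entry $a$ is called if $C_a$ is at most the remaining budget, and is skipped otherwise. A call subtracts $c_a(x)$, and an acceptance ends the run. This is Algorithm 1 of the source paper, with caps and budget that do not vary across requests.

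4) *Value.* $V(\pi,B)$ is the probability that the run ends with an acceptance, and $\mathrm{OPT}(B)=\max_\pi V(\pi,B)$.

5) *Price.* $\Pi_K$ is the least $R\ge1$ for which some orders $\pi_1,\dots,\pi_K$ satisfy
$$\mathrm{OPT}(B)\le R\cdot\max_k V(\pi_k,B)\qquad\text{for all }B>0.$$
$\Pi_{\rm rand}$ is defined in the same way with $\mathbb E_\pi V(\pi,B)$, for one distribution over orders. The price of a class of pools is the supremum over the class. □

In token accounting, certifiers of equal size with prompt length $I$ and generation cap $M$ have a common cap and reservation ratio at most $1+M/I$.

Every pool has $\Pi_1\le m$. Indeed, if certifiers are listed by decreasing acceptance rate, the first one called is the best one whose cap fits. The first theorem shows that this trivial bound can be improved only by a logarithm, even for independent certifiers. Here *independent* means that the acceptance events are mutually independent, with rates $q_a<1$.

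**Theorem 1 (Price in the pool size).** *Let $R_m>1$ solve $R_m\ln R_m=m$. For pools of $m$ independent certifiers with constant costs,*
$$R_m-2\le\Pi_1\le R_m+1 .$$
*The same bounds hold for pools of $m$ certifiers with constant costs, a common cap and arbitrary dependence. In both classes, $\Pi_1=(1+o(1))\,m/\ln m$.*

*Proof.* See Appendix A.1. □

The example defeats every possible first call. At some budget, that call spends just enough to prevent any other from starting, although many cheaper calls would have fitted. The lower bound also applies to the saving in average cost, for a large model that always generates until it is cut off (Appendix A.1).

That example has a large reservation ratio. The next theorem prices a bounded one.

**Theorem 2 (Square-root rule).** *Let $\rho\ge1$ be an integer. For pools with constant costs, a common cap and reservation ratio at most $\rho$,*
$$\sqrt\rho\le\Pi_1\le\sqrt\rho+2 .$$
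*The lower bound holds for independent certifiers. The upper bound holds under any dependence, for the order that repeatedly appends a certifier maximizing $f(a\mid S)/\sqrt{c_a}$, where $S$ is the set already listed.*

*Proof.* See Appendix A.2. □

The classical index divides by the cost itself, and can lose a factor approaching $\rho$. When only one call fits, it may choose a certifier that is $\rho$ times cheaper and nearly $\rho$ times less likely to succeed.

Both lower bounds depend on allowing only one order.

**Theorem 3 (Two orders suffice).** *Every pool with constant costs has $\Pi_2\le48$ and $\Pi_{\rm rand}\le96$, whatever its size, caps and dependence.*

*Proof.* See Appendix A.3. □

One order serves the budgets at which the valuable calls can tolerate a delay. The other serves those at which they must start almost at once.

## 3 COSTS THAT DEPEND ON THE REQUEST

A certifier may answer briefly on some requests and run to its cap on others. Calls that are cheap on the requests they certify can then exhaust the budget of the requests meant for later certifiers.

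**Theorem 4 (One order).** *Let $\rho\ge1$ be an integer. For pools with a common cap and reservation ratio at most $\rho$,*
$$\frac{\rho+1}{2}\le\Pi_1\le\rho+1 .$$
*For every fixed $L$, the lower bound holds even if only budgets of at least $L$ times the cap are considered.*

*Proof.* See Appendix B.1. □

The order that attains the upper bound ignores realized costs. Knowing them therefore improves the worst-case guarantee of a frozen order by at most a factor of 2.

**Theorem 5 (Several orders and random orders).** *Let $\rho\ge2$ and $K\ge1$ be integers. For pools with a common cap and reservation ratio at most $\rho$,*
$$\tfrac13\big\lfloor\rho^{1/(2K+1)}\big\rfloor\le\Pi_K\le8(2\rho+1)^{1/K},
\qquad
\tfrac1{14}\log_2\rho\le\Pi_{\rm rand}\le16\lceil\log_2(2\rho+1)\rceil .$$
*Hence $\Theta(\log\rho)$ orders are necessary and sufficient for any fixed price of at least 16. For every fixed $L$, the lower bounds hold on budgets of at least $L$ times the cap.*

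*Proof.* See Appendix B.2. □

The lower bound on $\Pi_{\rm rand}$ also holds on average. Its proof gives a distribution of budgets, independent of the request, on which every order loses $\Omega(\log\rho)$ to a policy that reads the budget before choosing its order.

Theorem 3 assumes constant costs, and Theorems 4 and 5 assume a common cap. If both assumptions are dropped, no bound in terms of $\rho$ remains.

**Proposition 6 (Unequal caps).** *For every real $\rho>1$ and integer $n\ge2$, some pool of $2n$ certifiers with reservation ratio at most $\rho$ has $\Pi_{n-1}\ge n$ and $\Pi_{\rm rand}\ge n/2$.*

*Proof.* See Appendix B.3. □

## 4 RELATED WORK

**Unknown capacity.** The closest work is Disser et al. (2017), whose additive knapsack is our independent case with $\rho=1$. Their lower bound also refutes each possible first item, using rapidly growing size differences. Kawase et al. (2018) obtain constant ratios for submodular values, including one for a random order. Klimm and Knaack (2022) improve the constant for deterministic policies that adapt to which items have fitted.

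In these papers an item is admitted and charged on the same size. Megow and Mestre (2013) and Kawase et al. (2018) obtain unbounded ratios by forbidding skips. Our lower bounds allow skips, and in them every certifier fits the initial budget. We know of no earlier bound for an unknown budget with separate admission and charged sizes. The reservations of Böckenhauer et al. (2020) are different: they are fees for postponing an online decision.

**Known budgets.** With independent certifiers, constant costs and a known budget, choosing an order amounts to maximizing the weight of on-time jobs on one machine (Lawler and Moore, 1969). The source paper and Shankar et al. (2026) prove computational hardness of cascade design. Our lower bounds show instead that a good frozen order need not exist.

**Borrowed techniques.** We use the greedy analysis of Nemhauser et al. (1978), geometric marginal thresholds as in Badanidiyuru and Vondrák (2014), and the doubling method (Chrobak and Kenyon-Mathieu, 2006). Ranking by value over the square root of size appears in the auction algorithm of Lehmann et al. (2002). Placing valuable large items first is due to Disser et al. (2017), and Kawase et al. (2018) randomize between a density policy and a value policy. Theorem 3 must also handle whole sequences of calls that tolerate almost no delay.

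## 5 LIMITATIONS AND CONCLUSION

**Limitations.** All results are worst-case, and we report no experiment. The examples for Theorems 1 and 2 use budgets below twice the cap. Those for Theorems 4 and 5 allow large budgets but use large pools. Proposition 6 depends on finely tuned costs. The upper bounds of Theorems 3 and 5 are existence results built from optimal orders, and their constants are not optimized.

We leave open the exponent of $\rho$ in $\Pi_K$ for fixed $K\ge2$. For constant costs and unequal caps, we also leave open the price of one order as a function of $\rho$ and, under dependence, as a function of $m$.

**Conclusion.** Admitting calls on their caps and charging realized costs enforces a per-request budget. It can also make the best order highly sensitive to that budget. With constant costs, storing a second order limits the loss to a constant. With request-dependent costs and a common cap, logarithmically many orders in $\rho$ are needed in the worst case, and that many suffice.

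## A PROOFS OF THE RESULTS OF SECTION 2

Costs are constant in this appendix. In a sequence of certifiers, an entry $a$ *starts* at time $s_a$, the total cost of the entries before it, and *finishes* at $s_a+c_a$. The sequence is *admissible at $B$* if $s_a+C_a\le B$ for every entry.

The entries that an order calls when every answer is rejected form an admissible sequence $Z$, its *run*, and $V(\pi,B)=f(Z)$. Thus $\mathrm{OPT}(B)$ is the largest value of a sequence admissible at $B$. We use two immediate facts.

- **(A1)** A subsequence of a sequence admissible at $B$ is admissible at $B$.
- **(A2)** In a sequence admissible at $B$, the entries that start at time $t$ or later form a sequence admissible at $B-t$.

For independent certifiers, put $\nu_a=-\ln(1-q_a)$, so that $f(S)=1-e^{-\nu(S)}$ with $\nu$ additive. An upper bound $R$ on the price for $\nu$ also holds for $f$, since $1-e^{-Rt}\le R(1-e^{-t})$ for $R\ge1$. Conversely, multiplying all weights by $\eta\to0$ makes each of the finitely many ratios of $f$-values tend to the corresponding ratio of $\nu$-values. For independent pools it therefore suffices to work with additive weights.

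### A.1 Proof of Theorem 1 (price in the pool size)

**Lower bound.** Let $R=R_m-2$. We may assume $R\ge1$, so $\ln R_m\ge1$ and
$$(R+1)\ln R\le(R_m-1)\ln R_m\le m-1 .$$
Take independent certifiers $1,\dots,m$ with a common cap $C\ge2^m$ and
$$c_j=2^j,\qquad \nu_j=(1+1/R)^{j-1}.$$
Then $\sum_{i<j}\nu_i=R(\nu_j-1)$ and $\nu_m\ge e^{(m-1)/(R+1)}\ge R$.

Suppose an order begins with $j$, and let $B=C+2^j-1$. After the first call, $C-1$ remains, so the run has weight $\nu_j$. The sequence $(1,\dots,j-1,m)$ is admissible, because its last entry starts at $2^j-2$. Its weight is
$$R(\nu_j-1)+\nu_m\ge R\nu_j .$$
The pool belongs to both classes in the theorem, so both have price at least $R$.

For the remark on cost, let the large model always spend the whole budget it receives. A request then costs $B$ if it is not certified, and less than $2^{m+1}$ if it is. The average saving, as a fraction of $B$, lies between $(1-2^{m+1}/C)V$ and $V$. Letting $C\to\infty$ transfers the lower bound.

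**Upper bound.** Let $R=R_m+1$, so that $(R-1)\ln R\ge m$. Let $h$ be a monotone submodular function with $h(\emptyset)=0$ on $n\le m$ certifiers. Assume that $h$ is additive or that the cap is common. We construct an order of price at most $R$ for $h$, by induction on $n$. The case $n=0$ is trivial.

Index the certifiers by nondecreasing cost, and put
$$w_j=h(\{j\}),\qquad w^*=\max_jw_j,\qquad S_j=w^*+\sum_{i\le j}w_i .$$
We claim that some $j$ satisfies
$$S_j\le Rw_j. \tag{1}$$
Suppose not. Then $w^*>0$, and $S_{j-1}=S_j-w_j>(1-1/R)S_j$ for every $j$. Since (1) also fails at an index of weight $w^*$,
$$Rw^*<S_n<w^*(1-1/R)^{-n}\le w^*e^{m/(R-1)}\le Rw^*,$$
a contradiction.

List first a certifier $j$ satisfying (1). Follow it with the order given by induction for $h(\cdot\mid\{j\})$ on the other certifiers. Fix a budget $B$.

Suppose $C_j>B$. Under a common cap the optimum is zero. If $h$ is additive, then $h(\cdot\mid\{j\})=h$ on the other certifiers and no admissible sequence contains $j$, so the induction hypothesis applies.

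Suppose $C_j\le B$. The run is $j$ followed by the run $Z'$ of the remaining order at budget $B-c_j$. Let $O$ be optimal at $B$, and let $O'$ consist of its entries other than $j$ that start at time $c_j$ or later. By (A1) and (A2), $O'$ is admissible at $B-c_j$.

Among the entries of $O$ that start before $c_j$, all but the last also finish before $c_j$. These cost less than $c_j$, so their indices are below $j$. The last has weight at most $w^*$. Submodularity, (1) and the induction hypothesis give
$$h(O)\le S_j+h(O'\mid\{j\})\le Rw_j+R\,h(Z'\mid\{j\})=R\,h(\{j\}\cup Z').\qquad\square$$

### A.2 Proof of Theorem 2 (square-root rule)

Scale the cap to $\rho$, so that costs lie in $[1,\rho]$.

**Lower bound.** Take one certifier of cost $\rho$ and weight $\sqrt\rho$, and $\rho$ certifiers of cost 1 and weight 1. An order that begins with a unit certifier obtains weight 1 at $B=\rho$, where $\sqrt\rho$ is attainable. An order that begins with the other certifier obtains $\sqrt\rho$ at $B=2\rho-1$, where the $\rho$ unit certifiers form an admissible sequence.

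**Upper bound.** Let $B=\rho+\sigma$ with $\sigma\ge0$, and let $Z$ be the run of the greedy order. If $Z$ is the whole pool, it is optimal. Otherwise $Z$ is a proper nonempty prefix, and its cost $s=c(Z)$ satisfies $s>\sigma$ and $s\ge1$.

Put $\lambda=\max_{a\notin Z}f(a\mid Z)/\sqrt{c_a}$. By submodularity and the greedy rule, each $a\in Z$ added at least $\lambda\sqrt{c_a}$ when it was chosen. Hence
$$f(Z)\ge\lambda\sum_{a\in Z}\sqrt{c_a}\ge\lambda\max\{\sqrt s,\ s/\sqrt\rho\}.$$
In an admissible sequence $O$, the entries before the last cost at most $\sigma$ in total. Since $\sqrt{c_a}\le c_a$,
$$f(O)\le f(Z)+\lambda\sum_{a\in O}\sqrt{c_a}\le f(Z)+\lambda(s+\sqrt\rho).$$
If $s\ge\rho$, then $s+\sqrt\rho\le(\sqrt\rho+1)\,s/\sqrt\rho$. If $1\le s\le\rho$, then $(\sqrt s-1)(\sqrt\rho-\sqrt s)\ge0$ gives $s+\sqrt\rho\le(\sqrt\rho+1)\sqrt s$. In both cases $f(O)\le(\sqrt\rho+2)f(Z)$. □

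### A.3 Proof of Theorem 3 (two orders suffice)

Whenever we concatenate lists, we keep only the first occurrence of each certifier. The first order handles sets whose caps leave room for a delay.

**Lemma 7.** *There is an order $\pi_1$ with the following property. For all $B,d>0$ and every set $Q$ of certifiers with caps at most $B-d$,*
$$f(Q)\le\big(1+4c(Q)/d\big)\,V(\pi_1,B).$$

*Proof.* For each $\mu\in\{2^j:j\in\mathbb Z\}$, build a list $D_\mu$ as follows. Start from the empty list, scan the pool by nondecreasing cap, and append $a$ if its marginal value over the current list is at least $\mu c_a$. By submodularity,
$$f(S)\ge\mu\,c(S)\qquad\text{for every }S\subseteq D_\mu .$$
The lists are empty for large $\mu$. Let $\pi_1$ be their concatenation by decreasing $\mu$.

Let $Z$ be the run at $B$, and put $V=f(Z)$. Then $c(Z\cap D_\mu)\le V/\mu$ for every $\mu$. Summing over thresholds, at most $2V/\mu$ has been spent by the end of $D_\mu$.

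Fix a power of two $\mu\ge2V/d$. At least $B-d$ remains until the end of $D_\mu$, so every member of $D_\mu$ with cap at most $B-d$ lies in $Z$. An element $a\in Q\setminus Z$ was therefore not appended to $D_\mu$. When $a$ was scanned, the current list had caps at most $C_a$, so it was contained in $Z$. It follows that $f(a\mid Z)<\mu c_a$, and hence
$$f(Q)\le V+\mu\,c(Q).$$
If $V>0$, choose $\mu<4V/d$. If $V=0$, let $\mu\to0$. □

**Levels.** The function $\mathrm{OPT}$ is a nondecreasing, right-continuous step function with finitely many steps. Put $B_0=0$ and $g_0=0$. Let $B_{i+1}$ be the least budget with $\mathrm{OPT}(B_{i+1})>2g_i$, and put $g_{i+1}=\mathrm{OPT}(B_{i+1})$. When no such budget exists, put $B_{i+1}=\infty$ and stop.

On $[B_i,B_{i+1})$ we have $\mathrm{OPT}\le2g_i$. It suffices to obtain $g_i/24$ on this interval for each $i\ge1$.

Let $\delta_i=B_i-B_{i-1}$, and split an optimal admissible sequence at $B_i$ into three groups.

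- The entries that start at $\delta_i$ or later. By (A2), their value is at most $g_{i-1}<g_i/2$.
- The *crossing* entries, which start strictly before and finish strictly after one of the times $\delta_i/2$ and $\delta_i$. There are at most two.
- The remaining entries, which all finish by $\delta_i$. Let $L_i$ contain those with cap at most $B_i-\delta_i/2$, and let $T_i$ be the sequence of the others.

Clearly $c(L_i)\le\delta_i$. By admissibility, each entry of $T_i$ starts before $\delta_i/2$. It is not crossing, so it finishes by $\delta_i/2$. Thus
$$c(T_i)\le\delta_i/2,\qquad C_a>B_{i-1}+\delta_i/2\quad\text{for all }a\in T_i. \tag{2}$$

Let $Q_i$ be the most valuable among $T_i$ and the single crossing entries. By (A1), it is admissible at $B_i$. Call level $i$ *urgent* if $f(Q_i)\ge g_i/24$.

**Levels that are not urgent.** Subadditivity gives $f(L_i)\ge g_i/2-3g_i/24=3g_i/8$. Lemma 7 with $d=\delta_i/2$ then gives
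$$V(\pi_1,B)\ge f(L_i)/9\ge g_i/24\qquad\text{for all }B\ge B_i .$$

**Urgent levels.** Let $\pi_2$ concatenate the blocks $Q_i$ of the urgent levels by decreasing $i$. Fix an urgent level $i$ and a budget $B\in[B_i,B_{i+1})$. By (2), every block of the form $T_j$ with $j\ge i+2$ has all its caps above $B$ and is skipped.

Suppose some block $Q_j$ with $j>i$ is a single crossing entry with cap at most $B$, and take the largest such $j$. Every earlier block is skipped, so this entry is called. Its value is at least $g_j/24\ge g_i/24$.

Otherwise, only $T_{i+1}$ can spend anything before $Q_i$. By (2), it does so only if $B>B_i+\delta_{i+1}/2$, and it spends at most $\delta_{i+1}/2$. At least $B_i$ therefore remains until $Q_i$ begins. Any member of $Q_i$ listed earlier is called at that earlier position, and the other members are called by (A1). So $V(\pi_2,B)\ge f(Q_i)\ge g_i/24$.

This proves $\Pi_2\le48$. A fair coin between $\pi_1$ and $\pi_2$ gives $\Pi_{\rm rand}\le96$. □

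## B PROOFS OF THE RESULTS OF SECTION 3

In B.1 and B.2 the common cap is scaled to $\rho$, so costs lie in $[1,\rho]$. The *slack* is $\sigma=B-\rho$. We may assume $\sigma\ge0$, and we write $G(\sigma)=\mathrm{OPT}(\rho+\sigma)$.

A request is certified if and only if some entry is accepted on it and the preceding entries cost at most $\sigma$ on it. In particular, only the first $\lfloor\sigma\rfloor+1$ entries matter. Appending entries never lowers the value, so in lower bounds we may assume that an order lists the whole pool.

**Layered pools.** Both lower bounds use layers $j=0,\dots,J$. Layer $j$ has $n_j$ certifiers and $n_j$ requests, each request of mass $v_j$. Each certifier is accepted on exactly one request, which belongs to its layer and to no other certifier. A certifier costs 1 on every request of its own layer and $\rho$ on all other requests. We omit the normalization of the masses, which cancels in every ratio.

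Two facts follow from the construction.

- **(B1)** If $t\le n_j$ is a positive integer, then $G(t-1)\ge tv_j$, by listing layer $j$ alone.
- **(B2)** Suppose layer $j$ holds at most half of the first $p$ entries of an order. These entries cost at least $(\rho+1)p/2$ on each request of layer $j$. At any smaller slack, no later entry certifies such a request.

### B.1 Proof of Theorem 4 (one order)

**Upper bound.** List certifiers greedily by $f(a\mid S)$. Let $k=\lfloor\sigma/\rho\rfloor+1$. The first $k$ entries always fit, so the order is optimal if $m\le k$. Otherwise let $Z$ be those entries. The order has value at least $f(Z)$, and the greedy rule gives $f(a\mid Z)\le f(Z)/k$ for every $a$. Any order uses at most $\lfloor\sigma\rfloor+1\le\rho k$ entries. Hence
$$G(\sigma)\le f(Z)+\rho k\cdot f(Z)/k=(\rho+1)f(Z).$$

**Lower bound.** Fix an integer $p_0\ge1$ and $\varepsilon\in(0,1/2]$ with $1/\varepsilon$ an integer. Use the layered pool with
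$$\Lambda=2\rho/\varepsilon,\qquad n_j=\rho p_0\Lambda^j,\qquad v_j=(1-\varepsilon)^j,$$
where $J\ge1$ is large enough that $v_J\le\varepsilon/\rho$.

Given an order, let $p\ge p_0$ be least such that no layer below $J$ holds more than half of the first $p$ entries. Such a $p$ exists, and $p\le2n_{J-1}$. Put
$$\sigma=\lceil(\rho+1)p/2\rceil-1,$$
so that $\sigma+1\le\rho p\le n_J$. Let $i$ be least with $n_i\ge\rho p$. By (B1),
$$G(\sigma)\ge\frac{\rho+1}{2}\,p\,v_i. \tag{3}$$

We first bound the mass certified by the first $p$ entries. An entry in layer $i-1$ or higher contributes at most $v_i/(1-\varepsilon)$. If $i\ge2$, there are also lower layers. Their masses $n_jv_j$ grow by the factor $\Lambda(1-\varepsilon)\ge2$, and $n_{i-2}=n_{i-1}/\Lambda<\varepsilon p/2$. Their total mass is therefore at most
$$2n_{i-2}v_{i-2}\le\varepsilon pv_i/(1-\varepsilon)^2 .$$

By (B2), later entries contribute only if layer $J$ holds more than half of the first $p$ entries, and then only in layer $J$. This forces $p=p_0$. Otherwise, by minimality of $p$, a lower layer holds more than half of the first $p-1$ entries, and hence at least $p/2$ of them. When $p=p_0$ we have $i=0$, and layer $J$ contributes at most $(\sigma+1)v_J\le\varepsilon pv_i$.

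In all cases the order has value at most
$$pv_i\left(\frac{1+\varepsilon}{(1-\varepsilon)^2}+\varepsilon\right).$$
Comparing with (3) and letting $\varepsilon\to0$ proves the bound. The budget is at least $p_0$, which can be any multiple of the cap. □

### B.2 Proof of Theorem 5 (several orders and random orders)

**Lower bounds.** Take integers $R\ge2$ and $J\ge0$, and let $n_0$ be a positive multiple of $\rho$. Use the layered pool with
$$n_j=n_0R^{2j},\qquad v_j=R^{-j},$$
and the budgets $B_j=\rho+n_j-1$. These are at least $n_0$, which can be arbitrarily large. By (B1), $\mathrm{OPT}(B_j)\ge n_jv_j$.

Let $p=2n_J/\rho$, so that all the slacks are below $(\rho+1)p/2$. Given an order $\pi$, let $i(\pi)$ be the layer that holds more than half of its first $p$ entries, or layer 0 if there is none. By (B2), entries after position $p$ certify requests only in layer $i=i(\pi)$. At budget $B_j$ they certify at most $\min\{n_i,n_j\}$ requests. Each of the first $p$ entries contributes at most $v_0=1$. Hence
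$$\frac{V(\pi,B_j)}{n_jv_j}\le\frac{p+\min\{n_i,n_j\}\,v_i}{n_jv_j}=\frac{2R^{2J-j}}{\rho}+R^{-|i-j|}. \tag{4}$$

For $K$ orders, take $J=K$ and $R=\lfloor\rho^{1/(2K+1)}\rfloor$. The claim is trivial if $R<2$. Otherwise, some $j\in\{0,\dots,K\}$ differs from all $K$ values $i(\pi_k)$. At $B_j$, the right side of (4) is at most $3/R$ for every one of the orders. Thus $\Pi_K\ge R/3$.

For a random order, take $R=2$ and $J=\lfloor\log_4\rho\rfloor$. For every order, the sum of (4) over $j$ is at most $4+3=7$. Taking expectations gives
$$\Pi_{\rm rand}\ge\frac{J+1}{7}\ge\frac{\log_2\rho}{14}.$$
If $B_j$ is drawn with probability proportional to $1/(n_jv_j)$, the same sum gives $\mathbb E\,V(\pi,B)\le\frac7{J+1}\,\mathbb E\,\mathrm{OPT}(B)$ for every order.

**Upper bounds.** We first show that
$$G(t\sigma)\le4t\,G(\sigma)\qquad\text{for }t\ge1,\ \sigma>0. \tag{5}$$
Keep each entry of an optimal order for slack $t\sigma$ independently with probability $1/(2t)$. Consider a request that the original order certifies. Its first accepted entry is kept with probability $1/(2t)$. Independently, the kept entries before that one have expected cost at most $\sigma/2$. By Markov's inequality, they cost at most $\sigma$ with probability at least $1/2$. Averaging over requests proves (5).

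Let $\lambda=(2\rho+1)^{1/K}$ and $\sigma_j=\lambda^j/2$ for $j\ge0$. Let $O_j$ be optimal at slack $\sigma_j$, with at most $\lfloor\sigma_j\rfloor+1\le2\sigma_j$ entries. For $0\le k<K$, let $\pi_k$ concatenate $O_k,O_{k+K},O_{k+2K},\dots$, keeping first occurrences.

On any request, the blocks before $O_j$ in its order cost at most
$$\sum_{\ell\ge1}2\rho\,\sigma_j\lambda^{-\ell K}=\frac{2\rho\,\sigma_j}{\lambda^K-1}=\sigma_j .$$
That order therefore has value at least $G(\sigma_j)$ at every slack $\sigma\ge2\sigma_j$. For $\sigma\in[2\sigma_j,2\sigma_{j+1})$, inequality (5) gives $G(\sigma)\le8\lambda G(\sigma_j)$. For $\sigma<1$, only one call is possible and $\pi_0$ is optimal. Hence $\Pi_K\le8\lambda$.

With $K=\lceil\log_2(2\rho+1)\rceil$ this is at most 16. A uniform choice among these orders gives $\Pi_{\rm rand}\le16K$. □

### B.3 Proof of Proposition 6 (unequal caps)

Choose $\eta>0$ with $n^2\eta\le\min\{\rho-1,1/2\}$. Take equally likely requests $x_1,\dots,x_n$ and two families of certifiers.

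- For $1\le v\le n$, certifier $z_v$ is accepted only on $x_v$. Its cap and its cost are $3+v\eta$.
- For $1\le i\le n$, certifier $a_i$ is never accepted. Its cap is $1+n^2\eta$, and it costs $1+(in-v)\eta$ on $x_v$.

The reservation ratio is at most $\rho$. Let $B_j=4+jn\eta$ for $1\le j\le n$. At budget $B_j$, a first call to $a_i$ on $x_v$ leaves
$$3+v\eta+(j-i)n\eta .$$
On $x_v$, the order $(a_j,z_n,\dots,z_1)$ therefore skips $z_n,\dots,z_{v+1}$ and calls $z_v$. Thus $\mathrm{OPT}(B_j)=1$.

At these budgets, no $z$-certifier fits after another $z$-certifier or after two $a$-certifiers. So an order that begins with a $z$-certifier has value at most $1/n$ at every $B_j$.

Suppose instead that the order begins with $a_i$. If $j<i$, no $z$-certifier fits afterwards. If $j>i$, the second entry is called on every request, and the value is again at most $1/n$.

Every order thus has value above $1/n$ on at most one of the $n$ budgets. Any $n-1$ orders leave a budget at which all have value at most $1/n$, so $\Pi_{n-1}\ge n$. The average value of any order over the $n$ budgets is at most $2/n$, so $\Pi_{\rm rand}\ge n/2$. □
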